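# An Information Index for Bandits with Latent Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian bandits describe a search among alternatives that are examined step by step at a price, such as training runs that can be paused and resumed. When the arms are independent, the index rules of Gittins and Weitzman give the cheapest search. A prior fitted to past tasks is often a mixture, in which the arms are independent only given a hidden *type* with $m$ possible values. Even for Pandora's box, the simplest case, the known approximation algorithm for such priors needs separated types and time exponential in $m^2$. We give a polynomial-time policy whose expected cost is within a factor $O(\log m)$ of the best fully adaptive policy, for arbitrary acyclic Markov arms and with no separation. For Pandora's box, it suffices to add one mutual information term to Weitzman's rule. The factor is $O(\log(mQ))$ for a submodular goal of size $Q$. For other objectives we give a black-box reduction from mixtures to independent arms. It yields an $O(\log m)$-approximation for evaluating a linear classifier on costly features drawn from a naive Bayes model.

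## 1 Introduction

In a *Markovian bandit* (Gittins, 1979), an agent controls several random processes, called *arms*. Pulling an arm advances it by one step and leaves the others where they are. We study the cost version (Dumitriu et al., 2003), where each pull has a price and the agent wants to reach a goal as cheaply as possible. Its best-known special case is *Pandora's box* (Weitzman, 1979): the agent pays to open boxes, then selects one and pays the value found inside. If the arms are independent, the optimal policy assigns an *index* to each arm separately and pulls the arm with the best index.

Independence rarely holds in learning applications. In hyperparameter search, each arm is a training run, and the early losses of one run tell us what kind of dataset we are facing. This changes our forecast for every other run. A standard way to capture this effect is a *latent class* prior. The task has one of $m$ hidden types, and the arms are independent given the type. A pull can now be valuable purely for what it says about other arms, which the classical indices ignore.

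Some structure of this kind is needed. For arbitrary correlations accessed through samples, the optimal adaptive policy for Pandora's box admits no efficient sublinear approximation (Chawla et al., 2020). Chawla et al. (2023) obtain an $O(\log m)$-approximation when the type determines every value. For a mixture of $m$ product distributions on $n$ boxes, they obtain a constant factor in time $n^{\tilde O(m^2/\varepsilon^2)}$, provided that on each box any two types are either identical or $\varepsilon$-far in total variation. Their work leaves open whether general mixtures admit a good approximation in polynomial time. To our knowledge, no polylogarithmic factor was known, either for boxes or for arms with many steps.

We resolve this question with the same factor as in the noiseless case. Without separation, identifying the type may be impossible, and we do not attempt it. We instead prove a dichotomy. Either some *single* arm reveals information about the type at a rate of about $1/B$ per unit price, or *every* adaptive policy with budget $B$ behaves almost as if the arms were independent. There are only $\ln m$ nats to learn, so acting on the first alternative costs $O(B\log m)$ in total.

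Section 2 defines the problem and shows why prices must be known before they are paid. Section 3 introduces the *information index* and proves that it gives a $20(1+\ln(mQ))$-approximation, where $Q=1$ for Pandora's box and for the classical bandit. The index is easy to compute when the arms are trees. For general Markov arms it involves exponentially many posteriors, and Section 4 gives a polynomial-time substitute that loses a constant factor. Section 5 treats general objectives by a reduction to independent arms. Section 6 discusses related work. All proofs are in the Appendix.

## 2 Problem setting

**Arms.** There are $n$ arms. Each is a finite directed acyclic graph with a root that is not a sink. Sinks are called *terminal*. Every other node $v$ has a known price $c(v)>0$. We write $N$ for the total number of nodes, $c_{\min}$ for the smallest price, and $c_{\rm tot}$ for the sum of all prices.

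A hidden type $\theta\in[m]$ is drawn from a known prior. Given $\theta$, the arms are independent Markov chains with known transition probabilities $P_\theta(v'\mid v)$. We imagine that the whole path $X_e$ of each arm $e$ is drawn in advance. A *pull* of $e$ pays the price of its current node and reveals the next node.

**Goal.** We are given a monotone submodular function $f$ on sets of terminal nodes, with values in $\{0,\dots,Q\}$, where $Q\ge1$ and $f(\emptyset)=0$. The agent *finishes* when the set $S$ of terminal nodes it has reached satisfies $f(S)=Q$. We assume that pulling all arms to the end finishes almost surely.

The benchmark $\mathrm{OPT}$ is the least expected total price of a fully adaptive policy that finishes. Like the agent, this policy does not observe $\theta$. We fix a deterministic optimal policy $\pi^*$ and denote its random cost by $V$, so that $\mathbb E V=\mathrm{OPT}$.

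The classical bandit is the case $Q=1$. Pandora's box is a further special case. The root of arm $e$ has the opening price $c_e$ and one child for each possible value $x\ge0$ of the box. That child has price $x$ and leads to a terminal node, or is itself terminal if $x=0$. Reaching any terminal node finishes.

Applying the classical index to posterior marginals can lose a factor $\Omega(m)$. Take a uniform type and $m$ boxes of price one, where box $\theta$ contains $0$ and the others contain $2m$. Add a box of price one that contains $2m+\theta$. Then $\mathrm{OPT}\le2$, but Weitzman's rule never opens the last box and pays $(m+1)/2$.

In our model a price is known before it is paid. With independent arms this is immaterial, because a random price can be replaced by its mean. With a hidden type it is essential.

**Theorem 2.1.** *Suppose that the price of a pull may depend on its outcome. Unless $\mathrm P=\mathrm{NP}$, for every fixed $\varepsilon\in(0,1)$ no deterministic polynomial-time policy achieves the factor $2^{(\log m)^{1-\varepsilon}}$. This holds even for $Q=1$ and one-step arms whose outcomes are determined by the type.*

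**Notation.** A *history* $h$ consists of the observed prefix of each path. Given a history, $w$ is the posterior of $\theta$, restricted to its support, and $P_{\theta,e}$ is the law of the rest of $X_e$ under type $\theta$. We define the true law of the remaining paths and the product of its marginals by
$$P=\sum_\theta w(\theta)\bigotimes_e P_{\theta,e},\qquad \bar P=\bigotimes_e\bar P_e,\qquad \bar P_e=\sum_\theta w(\theta)P_{\theta,e}.$$
A *stopping rule* $\tau$ for an arm decides whether to pull it again, using only the path of that arm so far. We write $X_e^\tau$ for the stopped path and $\mu^\tau$ for its law under $\mu$. Similarly, $\mu^Z$ is the law of a policy's transcript $Z$. The squared Hellinger distance is $d^2(\mu,\nu)=1-\sum_z\sqrt{\mu(z)\nu(z)}$.

Running times count arithmetic operations, logarithms, square roots and evaluations of the goal. In $O(\cdot)$ bounds we assume $m\ge2$.

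## 3 An index with an information bonus

Fix an unfinished history, with terminal set $S$. The *progress* of a terminal node $z$ is
$$\gamma(z)=\frac{f(S\cup\{z\})-f(S)}{Q-f(S)}\in[0,1].$$
The progress of a stopped path is that of its last node if this node is terminal, and zero otherwise.

A *block* is an arm $e$ together with a stopping rule $\tau$. It is *nonempty* if it makes at least one pull. Under the current posterior, we associate three numbers with a block:

- its expected price $C_e(\tau)$;
- its expected progress $G_e(\tau)$;
- its information $I_e(\tau)=I(\theta;X_e^\tau)$, in nats.

The *information index* of the history is
$$r(h)=\max_{(e,\tau)\text{ nonempty}}\ \frac{G_e(\tau)+I_e(\tau)}{C_e(\tau)}. \tag{1}$$
It is positive, because some arm has positive expected progress when pulled to the end. For $m=Q=1$ it is the classical index, written as a rate.

> **Algorithm 1: Information index policy**
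>
> While the history is unfinished:
> 1. Find a block that attains the maximum in (1).
> 2. Pull its arm until its rule stops.
> 3. Update the posterior.

The guarantee for Algorithm 1 holds for all arms. The following assumption is used to compute the index, and we remove it in Section 4.

**Assumption 1.** For every node $v$, the likelihood vectors $(P_\theta(\text{path}))_{\theta\in[m]}$ of all paths from the root to $v$ are scalar multiples of one vector.

The assumption holds whenever the arms are trees. It also holds for Bernoulli arms whose means have type-dependent priors, with nodes that count successes and failures.

**Theorem 3.1.** *The expected cost of Algorithm 1 is at most $20(1+\ln(mQ))\,\mathrm{OPT}$. Under Assumption 1, it runs in polynomial time.*

For Pandora's box the index has a closed form. In the next statement, $X_e$ denotes the value in box $e$.

**Corollary 3.2.** *Consider Pandora's box under any mixture of $m$ finitely supported product distributions. For each unopened box, let $\sigma_e$ solve*
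$$\mathbb E\big[(\sigma_e-X_e)_+\big]+\sigma_e\,I(\theta;X_e)=c_e \tag{2}$$
*under the current posterior. If the best value seen is at most $\min_e\sigma_e$, select it. Otherwise open the box with the least $\sigma_e$, select it if $X_e\le\sigma_e$, and repeat if not. This policy has expected cost at most $20(1+\ln m)\,\mathrm{OPT}$.*

Without the information term, (2) is Weitzman's equation.

The dependence on $Q$ in Theorem 3.1 has the optimal order unless $\mathrm P=\mathrm{NP}$, because the problem contains set cover (Dinur and Steurer, 2014). The dependence on $m$ matches the bound of Chawla et al. (2023) for types that determine all values. We do not prove that it is necessary.

### 3.1 A small index certifies a hard instance

The index examines one arm at a time, whereas $\pi^*$ can use one arm to decide how to pull another. The next lemma connects the two.

Fix a history and a deterministic policy started from it, with transcript $Z$. Once the paths of all other arms are fixed, the policy acts on arm $e$ as a stopping rule. We denote this rule by $\tau_e$. It is a function of those other paths.

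**Lemma 3.3 (Decoupling).** *For every product law $\nu=\bigotimes_e\nu_e$ on the remaining paths,*
$$d^2(P^Z,\nu^Z)\le4\sum_e\mathbb E_\nu\Big[\sum_\theta w(\theta)\,d^2\big(P_{\theta,e}^{\tau_e},\nu_e^{\tau_e}\big)\Big]. \tag{3}$$
*In particular,*
$$d^2(P^Z,\bar P^Z)\le2\sum_e\mathbb E_{\bar P}\big[I_e(\tau_e)\big]. \tag{4}$$

The expectations are taken under the product law. There the other arms say nothing about $\theta$, so the choice of $\tau_e$ cannot exploit the type.

Call a history *$B$-hard* if no policy that starts from it and always pays at most $B$ finishes with probability greater than $1/2$.

**Lemma 3.4.** *Every unfinished history $h$ is $\frac1{10r(h)}$-hard.*

It remains to turn such certificates into a bound on the expected cost.

**Lemma 3.5 (Charging).** *Suppose that a deterministic policy plays nonempty blocks until it finishes. Suppose that whenever it chooses a block at a history $h$, there is a number $B$ such that $h$ is $B$-hard and*
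$$C_e(\tau)\le\kappa B\,\big(G_e(\tau)+I_e(\tau)\big).$$
*Then its expected cost is at most $2\kappa(1+\ln(mQ))\,\mathrm{OPT}$.*

## 4 A polynomial-time policy for arbitrary Markov arms

Without Assumption 1, different paths to the same node lead to different posteriors, and (1) is a stopping problem with exponentially many states. We cannot simply freeze the posterior and add up the information of single steps. An arm may reveal the same fact many times, and the sum would count it each time.

We freeze the posterior but measure information over *segments*. Their lengths grow geometrically and are chosen to keep repeated counting under control.

### 4.1 Planning

Fix an unfinished history with posterior $w$, and a budget $B$.

**Ticks.** Let $u=B/N$ and $T=2N$. Split the pull of node $v$ into $\lceil c(v)/u\rceil$ *ticks*. Only the last tick is random, and the price is paid only at that tick. Further ticks at a terminal node have no effect. A *state* $s$ is a node together with the number of ticks already spent on it. A policy that pays at most $B$ uses at most $T$ ticks. Conversely, $t$ ticks cost at most $ut=2Bt/T$.

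**Segments.** Let $K_\theta(s,\ell)$ be the law of the next $\ell$ ticks from state $s$ under type $\theta$. For a distribution $w'$ on types, let $K_{w'}=\sum_\theta w'(\theta)K_\theta$. Define
$$J(s,\ell)=\sum_{\theta,\theta'}w(\theta)w(\theta')\,d^2\big(K_\theta(s,\ell),K_{\theta'}(s,\ell)\big)\in[0,1].$$
If an arm is in state $s$ after $t<T$ ticks, its next segment has length
$$\ell(s,t)=\min\{\ell\ge t+1:\ J(s,\ell)\le\ell/T\}. \tag{5}$$

A *segment rule* decides at the start of each segment whether to run it in full or to stop. It always stops once $t\ge T$. For a run of such a rule, let $L$ be the number of ticks divided by $T$, let $\mathcal J$ be the sum of $J$ over its segments, and let $\gamma$ be its progress.

**The forgetful arm.** Let $\nu_e$ be the law that draws each segment of arm $e$ from $K_w$, as if the type were drawn afresh for every segment. The *planner* maximizes
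$$\mathbb E_{\nu_e}\big[\mathcal J+\gamma-L/512\big] \tag{6}$$
over arms and segment rules. Under $\nu_e$, the pairs $(s,t)$ at the starts of segments form a Markov chain of polynomial size, so backward induction solves this problem.

**Lemma 4.1.** *There is an absolute constant $\kappa_0$ such that the following hold.*

*(a) If the maximum of (6) is zero, then the history is $B$-hard.*

*(b) A deterministic rule with a positive value in (6) defines a nonempty block that satisfies $C_e(\tau)\le\kappa_0B\,(G_e(\tau)+I_e(\tau))$ under the true posterior.*

### 4.2 Execution

> **Algorithm 2: Segment policy**
>
> While the history is unfinished:
> 1. Run the planner for $B=c_{\min},2c_{\min},4c_{\min},\dots$ until (6) has a positive maximum.
> 2. Play the resulting block.
> 3. Update the posterior.

**Theorem 4.2.** *For arbitrary acyclic Markov arms, Algorithm 2 runs in polynomial time and has expected cost $O(\log(mQ))\cdot\mathrm{OPT}$.*

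The factor does not depend on the number or depth of the arms, the prices, the smallest prior weight, or the distances between types.

## 5 A reduction for general objectives

Lemma 3.3 does not involve the goal, so it applies beyond submodular cover. Let $g\in[0,\infty]$ be any function of the current nodes of the arms that does not increase when an arm advances. A policy may now stop at any time. Its cost is the prices it has paid plus $g$. We keep the notation $\pi^*$, $V$ and $\mathrm{OPT}$, and assume $\mathrm{OPT}<\infty$.

For $\alpha\ge1$, an *$\alpha$-solver* is a polynomial-time algorithm for independent arms with the following property. It receives Markov chains on the given graphs, starting nodes, and a number $R>0$. It pays at most $R$, and the probability that it ends with $g>R$ is at most
$$\frac1{16}+\alpha\min_\pi\mathbb E\big[\min\{1,\mathrm{cost}(\pi)/R\}\big].$$

For example, suppose we have an $\alpha_0$-approximation for independent arms with an *outside option* $R$, that is, with final cost $\min\{g,R\}$. Halting any policy $\pi$ before it pays more than $R$ shows that this problem has optimum at most $2\,\mathbb E\min\{R,\mathrm{cost}(\pi)\}$. By Markov's inequality, the approximation algorithm, halted in the same way, is a $2\alpha_0$-solver.

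> **Algorithm 3: Decouple, then solve**
>
> If $g\le c_{\min}$ at the roots, stop. Otherwise, for $R=c_{\min},2c_{\min},\dots$:
> 1. If $R\ge c_{\rm tot}$, pull every arm to the end and stop.
> 2. While some block has $I_e(\tau)>C_e(\tau)/(64R)$, play it and update the posterior.
> 3. Run the solver on the product $\bar P$ of the current marginals, with parameter $R$, feeding it the real outcomes.
> 4. If $g\le R$, stop.

**Theorem 5.1.** *Under Assumption 1, Algorithm 3 with an $\alpha$-solver runs in polynomial time and has expected cost $O(\alpha\log(2\alpha)\log m)\cdot\mathrm{OPT}$.*

We apply this to *stochastic score classification* (Gkenosis et al., 2018). Each feature $X_e$ has a finite domain and can be observed at price $c_e$. The real line is divided into intervals. The agent must observe enough features that the score $\sum_ea_e(X_e)$ lies in the same interval for all values of the unobserved ones. Evaluating a linear classifier is the case of two intervals. Ghuge et al. (2022) give a constant factor for independent features.

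**Corollary 5.2.** *Stochastic score classification has a polynomial-time $O(\log m)$-approximation when the features follow any mixture of $m$ product distributions. In particular, the factor is constant for a two-class naive Bayes model.*

## 6 Related work

**Independent arms.** Dumitriu et al. (2003) prove the index theorem in the cost form that we use. Gupta et al. (2019) extend it to combinatorial goals. For one-step arms and a submodular goal, the factor $O(\log Q)$ is due to Im et al. (2016).

**Correlated Pandora's box.** Chawla et al. (2023) is the closest work. For separated mixtures their factor is an absolute constant, which is better than ours, but their running time is exponential. They also show that the noiseless problem is essentially equivalent to the uniform decision tree problem. Algorithm 3 borrows their use of increasing outside options. Chawla et al. (2020), Gergatsouli and Tzamos (2023) and Bansal et al. (2025) obtain constant factors against the weaker benchmark of policies with a fixed opening order. In the example of Section 2, that benchmark is $\Omega(m)$ times $\mathrm{OPT}$. Ghuge et al. (2026) study certification of Boolean functions under correlations.

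**Scenarios and noisy tests.** When the type determines all outcomes of one-step arms, Grammel et al. (2016) and Navidi et al. (2020) give logarithmic factors for submodular cover. The score of Navidi et al. adds an elimination term to the normalized progress of Azar and Gamzu (2011), and is the closest predecessor of (1). Jia et al. (2024) allow noisy outcomes, with an additional term in the factor that is linear in the number of noisy entries per test or per type. These last two papers also allow the goal to depend on the type, which we do not. Chen et al. (2015) and Gan et al. (2021) analyze greedy information gathering with guarantees that depend on a separation parameter.

**Latent bandits.** Maillard and Mannor (2014) and Hong et al. (2022) study bandits with hidden types, and Russo and Van Roy (2018) choose arms by weighing regret against mutual information. These works bound regret against an agent that knows the task, whereas we compete with the Bayes-optimal policy on every instance. Xie et al. (2024) use Weitzman's index on correlated posteriors as an acquisition function for Bayesian optimization.

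**Techniques.** Lemma 3.3 rests on an inequality of Jayram (2009) from communication complexity, which Braverman et al. (2016) applied to distributed estimation. Spending a bounded amount of entropy to remove correlations is the idea behind pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012). Lemma 3.5 follows the tail comparisons used for min-sum covering (Feige et al., 2004; Im et al., 2016).

## 7 Conclusion

We have shown that a hidden type with $m$ values costs only a factor $O(\log m)$ in efficient planning for Markovian bandits and Pandora's box. No separation is needed, because the type never has to be identified. It is enough to learn until the remaining correlations are invisible at the relevant budget.

Our guarantees concern cost minimization with a known prior and acyclic arms. Reward maximization, arms with internal decisions, and priors available only through samples are natural next cases. It would also be useful to determine the exact polynomial-time approximability for $Q=1$.

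## A Auxiliary lemmas

We use the following standard facts. The quantity $d^2(\mu,\nu)=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2$ is convex in each argument and does not increase under data processing. It satisfies
$$d^2(\mu,\nu)\le2d^2(\mu,\xi)+2d^2(\xi,\nu),\qquad 2d^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu).$$

**Lemma A.1.** *If $\varphi$ takes values in $[0,1]$, then $\sqrt{\mathbb E_\mu\varphi}\le\sqrt{\mathbb E_\nu\varphi}+\sqrt{2d^2(\mu,\nu)}$. Consequently, $\mathbb E_\mu\varphi\le2\,\mathbb E_\nu\varphi+4d^2(\mu,\nu)$.*

*Proof.* Apply the Euclidean triangle inequality to $\sqrt{\varphi\mu}$ and $\sqrt{\varphi\nu}$. ∎

**Lemma A.2 (Jayram, 2009).** *Let $Z$ be a function on a finite product space whose level sets are product sets. For product laws $\mu$ and $\nu$,*
$$d^2(\mu^Z,\nu^Z)\le4\sum_ed^2\big((\mu_e\otimes\nu_{-e})^Z,\nu^Z\big).$$

*Proof.* Add dummy coordinates until their number is a power of two. Let $p_A$ be the law of $Z$ when the coordinates in $A$ follow $\mu$ and the others follow $\nu$. For disjoint $A$ and $A'$, the product structure gives $p_A(z)p_{A'}(z)=p_\emptyset(z)p_{A\cup A'}(z)$. Hence $d^2(p_A,p_{A'})=d^2(p_\emptyset,p_{A\cup A'})$.

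Let $A_1,\dots,A_k$ partition the coordinates, with $k$ even, and put $v_i=\sqrt{p_{A_i}}-\sqrt{p_\emptyset}$. We have $\sum_{i<j}\|v_i-v_j\|^2\le k\sum_i\|v_i\|^2$. A uniformly random perfect matching contains each pair with probability $1/(k-1)$. Some matching therefore satisfies
$$\sum_{\{i,j\}\text{ matched}}d^2(p_\emptyset,p_{A_i\cup A_j})\le\frac k{k-1}\sum_id^2(p_\emptyset,p_{A_i}).$$
Start from singletons and merge matched sets until one set remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

The next lemma is a known type of chain rule; see also Foster et al. (2024).

**Lemma A.3.** *Let $\mu$ and $\nu$ be laws of a root-to-leaf path in a finite tree, given by transition kernels. Let $\delta(x)$ be the squared Hellinger distance between their kernels at node $x$. Let $D$ be the sum of $\delta$ along the path. Then*
$$d^2(\mu,\nu)\le4\,\mathbb E_\mu D\qquad\text{and}\qquad d^2(\mu,\nu)\le44\,\mathbb E_\mu\min\{1,D\}.$$

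*Proof.* Draw a child independently at every internal node. The resulting path has product level sets. Switching only the kernel at $x$ from $\mu$ to $\nu$ gives a law at squared distance $\mu(\text{reach }x)\,\delta(x)$ from $\mu$. Lemma A.2 gives the first bound.

Let $\beta=\mathbb E_\mu\min\{1,D\}$. Let $\xi$ use the kernel of $\nu$ at $x$ if the sum of $\delta$ up to and including $x$ is at most one, and the kernel of $\mu$ otherwise. The first bound gives $d^2(\mu,\xi)\le4\beta$. The laws $\xi$ and $\nu$ agree on every path with $D\le1$. By Lemma A.1,
$$d^2(\xi,\nu)\le\xi(D>1)\le2\beta+16\beta.$$
Thus $d^2(\mu,\nu)\le2(4\beta+18\beta)$. ∎

## B Proofs

### B.1 Proofs of Section 2

#### Proof of Theorem 2.1

Given a monotone circuit with $M$ nodes and gates of fan-in two, let $k^*\ge1$ be the least number of true inputs that make it accept. For every fixed $\varepsilon>0$, it is NP-hard to approximate $k^*$ within $2^{(\log M)^{1-\varepsilon}}$ (Alekhnovich et al., 2001; Dinur and Safra, 2004).

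Create a null type of weight $1/2$, and one type of weight $1/(2M)$ for each circuit node. Create the following one-step arms.

- Each input $x$ has an arm with *target* $x$, no *guards*, and base price $1$.
- Each AND gate $v$ has an arm with target $v$, guarded by both its children.
- Each OR gate $v$ has two arms with target $v$, each guarded by one child.
- A *final* arm is guarded by the output node.

Gate arms and the final arm have base price $1/(2M+1)$. If $\theta$ is a guard of the pulled arm, the agent pays a penalty of $2M^2$ and finishes. Otherwise it finishes if $\theta$ is the target or the arm is final. In all other cases it sees the same blank outcome.

A deterministic policy is therefore a list of arms ending with the final arm. We can obtain the list by simulating the policy on the null type. Call an arm in the list *safe* if each of its guards is the target of an earlier arm.

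Suppose some arm is unsafe. Take the first one, and a guard $v$ that makes it unsafe. Then $v$ is neither a target nor a guard of any earlier arm. Type $v$ therefore pays the penalty, and the expected cost is at least $M$.

Suppose instead that all arms are safe. By induction along the list, setting the listed inputs to true makes every listed target true, and so the circuit accepts. The null type pays for all listed inputs.

From a policy of expected cost $y$ we thus obtain an accepting assignment with at most $2y$ true inputs, using the all-true assignment in the first case. Conversely, an optimal assignment gives a safe list by taking its true nodes in topological order. A safe list never incurs a penalty, so $\mathrm{OPT}\le k^*+1\le2k^*$. A factor $a$ for the bandit hence gives a factor $4a$ for the circuit. Since $m=M+1$, the claim follows from the hardness result with $\varepsilon/2$ in place of $\varepsilon$. ∎

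### B.2 Proofs of Section 3

#### Proof of Lemma 3.3

A transcript occurs exactly when each path begins with the prefix recorded in it. The level sets of $Z$ are therefore product sets. Apply Lemma A.2 with $\mu=\bigotimes_eP_{\theta,e}$.

For each $e$, the transcript is a function of the pair $(X_{-e},X_e^{\tau_e})$. The first component has the same law under $P_{\theta,e}\otimes\nu_{-e}$ and under $\nu$. Data processing gives
$$d^2\big((P_{\theta,e}\otimes\nu_{-e})^Z,\nu^Z\big)\le\mathbb E_\nu\,d^2\big(P_{\theta,e}^{\tau_e},\nu_e^{\tau_e}\big).$$
Averaging over $\theta\sim w$ and using convexity proves (3). For (4), note that
$$2\sum_\theta w(\theta)\,d^2(P_{\theta,e}^\tau,\bar P_e^\tau)\le\sum_\theta w(\theta)\,\mathrm{KL}(P_{\theta,e}^\tau\|\bar P_e^\tau)=I_e(\tau).\qquad∎$$

#### Proof of Lemma 3.4

Consider a policy that pays at most $B$. We may assume that it is deterministic and that it respects the budget on all tuples of paths, including those of probability zero. Put
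$$G=\sum_e\mathbb E_{\bar P}\,G_e(\tau_e),\qquad I=\sum_e\mathbb E_{\bar P}\,I_e(\tau_e).$$
Under $\bar P$, the path $X_e$ is independent of the choice of the rule $\tau_e$. Hence $\sum_e\mathbb E_{\bar P}\,C_e(\tau_e)$ is the expected payment under $\bar P$, and (1) gives $G+I\le r(h)B$.

By submodularity, if the policy finishes, the progress of the new terminal nodes sums to at least one. Thus $\bar P(\text{finish})\le G$. Lemma A.1, (4) and the Cauchy–Schwarz inequality give
$$P(\text{finish})\le\big(\sqrt G+2\sqrt I\big)^2\le5(G+I)\le5r(h)B.$$
Take $B=1/(10r(h))$. ∎

#### Proof of Lemma 3.5

From any history $h$ we can *replay* $\pi^*$. We simulate it from the roots, using recorded outcomes where they are available and making real pulls otherwise. The replay pays at most $V$, and it ends with every arm at least as far along its path as under $\pi^*$.

Halt the replay before its payment exceeds $B$. It still finishes whenever $V\le B$. Consequently,
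$$h\text{ is }B\text{-hard}\quad\Longrightarrow\quad\mathbb P(V>B\mid h)\ge1/2. \tag{7}$$

Writing $\mathrm{Ent}$ for Shannon entropy, define
$$\Phi(h)=\mathrm{Ent}(w)+\sum_{i=1}^{Q-f(S)}\frac1i\ \in\ [0,\,1+\ln(mQ)].$$
Let $h_j$ be the history before the $j$th block. Let $B_j$ be the corresponding number, and let $\Delta_j$ be the value of $G_e(\tau)+I_e(\tau)$ for that block. During the block, the entropy falls by $I_e(\tau)$ in expectation. The harmonic sum falls by at least the progress. Therefore
$$\Delta_j\le\mathbb E[\Phi(h_j)-\Phi(h_{j+1})\mid h_j].$$

The expected cost of the policy is at most
$$\kappa\,\mathbb E\sum_jB_j\Delta_j=\kappa\int_0^\infty\mathbb E\Big[\sum_j\Delta_j\mathbf 1\{B_j>y\}\Big]dy.$$
Let $j_y$ be the first $j$ with $B_j>y$, or $\infty$ if there is none. This is a stopping time. Telescoping from $j_y$ bounds the integrand by $(1+\ln(mQ))\,\mathbb P(j_y<\infty)$. Applying (7) at $h_{j_y}$ gives $\mathbb P(j_y<\infty)\le2\,\mathbb P(V>y)$. Integrating over $y$ completes the proof. ∎

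#### Proof of Theorem 3.1

The cost bound follows from Lemmas 3.4 and 3.5 with $B=1/(10r(h))$ and $\kappa=10$.

For the running time, note that at most $N$ blocks are played. Under Assumption 1, the posterior after advancing an arm to a node $v$ does not depend on the path taken. Hence $\bar P_e$ is a Markov chain on the graph of the arm, and one forward pass computes it.

Let $\rho(v)$ be the expected immediate progress of a pull at $v$, plus the information of that pull under the posterior at $v$. By the chain rule for mutual information, $G_e(\tau)+I_e(\tau)$ is the expected sum of $\rho$ over the pulled nodes.

Given $r\ge0$, backward induction finds a nonempty rule that maximizes the expected sum of $\rho(v)-rc(v)$. Break ties by stopping. Start with $r=0$, and repeatedly replace $r$ by the ratio of the rule just found. The value of $r$ never decreases, and the set of nodes at which the rule continues shrinks as $r$ grows. The rule therefore repeats within $O(N)$ iterations. At that point the maximum is zero, so $r$ is the largest ratio for this arm. ∎

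#### Proof of Corollary 3.2

An opened box of value $x$ offers one nonempty block, with ratio $1/x$. A block for an unopened box opens it and selects it if its value lies in some set $A$, which includes $0$. Its ratio is
$$\frac{\mathbb P(X_e\in A)+I(\theta;X_e)}{c_e+\mathbb E[X_e\mathbf 1\{X_e\in A\}]}.$$
The maximum equals $1/\sigma$ exactly when
$$\max_A\ \mathbb E\big[(\sigma-X_e)\mathbf 1\{X_e\in A\}\big]+\sigma I(\theta;X_e)=c_e.$$
This is (2), with maximizer $A=[0,\sigma]$. The stated policy is thus Algorithm 1 with $Q=1$. ∎

### B.3 Proofs of Section 4

We first record some consequences of (5). The function $J(s,\cdot)$ is nondecreasing and at most one, so every segment has $\ell\le T$. By minimality, either $\ell=t+1$ or $\ell-1<TJ(s,\ell-1)$. In both cases,
$$\ell\le t+1+TJ(s,\ell). \tag{8}$$
Every segment at least doubles the number of ticks used. A run with segment lengths $\ell_1,\ell_2,\dots$ therefore satisfies
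$$\mathcal J\le L\le2,\qquad\sum_i\sqrt{\ell_i/T}\le\sqrt L\sum_{j\ge0}2^{-j/2}\le\tfrac72\sqrt L. \tag{9}$$

#### Proof of Lemma 4.1(a)

Take a deterministic policy that pays at most $B$ on all tuples of paths, and view it in ticks. Let $\nu=\bigotimes_e\nu_e$ be the product of the forgetful arms. Let $t_e$ be the number of ticks that the policy gives to arm $e$, so that $\sum_et_e\le T$.

Extend $\tau_e$ to a segment rule by completing every segment that it starts. Denote the quantities of the extended rule by $L_e$, $\mathcal J_e$ and $\gamma_e$. If $t_e>0$, the last segment starts at a time $t\le t_e-1$. So (8) gives $L_e\le2t_e/T+\mathcal J_e$, and this also holds if $t_e=0$.

Let $W=\sum_e\mathbb E_\nu[\mathcal J_e+\gamma_e]$. Condition on the other arms and use that no rule has a positive value in (6). This yields
$$W\le\frac1{512}\sum_e\mathbb E_\nu L_e\le\frac{2+W}{512},$$
so $W\le2/511$.

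By convexity, $\sum_\theta w(\theta)\,d^2(K_\theta,K_w)\le J$ for each segment. Apply the first bound of Lemma A.3 to the tree of segment outcomes of the extended rule, with $\mu=\nu_e$. Together with data processing, it gives
$$\mathbb E_\nu\sum_\theta w(\theta)\,d^2\big(P_{\theta,e}^{\tau_e},\nu_e^{\tau_e}\big)\le4\,\mathbb E_\nu\mathcal J_e.$$
Lemma 3.3 uses no Markov property and applies to tick trajectories. It gives $d^2(P^Z,\nu^Z)\le16\sum_e\mathbb E_\nu\mathcal J_e$. Submodularity gives $\nu(\text{finish})\le\sum_e\mathbb E_\nu\gamma_e$. By Lemma A.1,
$$P(\text{finish})\le64W\le128/511<1/2.\qquad∎$$

#### Proof of Lemma 4.1(b)

Fix the arm and the rule $\tau$. Expectations without a subscript refer to the true law $\bar P_e$ of this arm. Write $G=G_e(\tau)$, $I=I_e(\tau)$ and $\lambda=\mathbb EL$. Since $C_e(\tau)\le2B\lambda$, the inequality follows once we show $\lambda=O(G+I)$.

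For the $i$th segment that is run, let $w_i$ be the true posterior at its start. Let $J_i$ be its value of $J$, and let $K_\theta$ denote its law under type $\theta$. Define
$$I_i=\sum_\theta w_i(\theta)\,\mathrm{KL}(K_\theta\|K_{w_i}),\qquad b_i=\sum_\theta w(\theta)\,d^2(K_\theta,K_{w_i}).$$
The chain rule gives $\mathbb E\sum_iI_i=I$.

**Step 1: few types lose most of their weight.** Let $E_i=\{\theta:w_i(\theta)<w(\theta)/4\}$ and $\Lambda=w(\bigcup_iE_i)$. Let $w_{\rm end}$ be the posterior when the rule stops.

For each $\theta$, the ratios $w_i(\theta)/w(\theta)$ form a martingale that ends at $w_{\rm end}(\theta)/w(\theta)$. The function $(1-\sqrt x)^2$ is convex, and it exceeds $1/4$ for $x<1/4$. Doob's maximal inequality gives
$$\mathbb E\Lambda\le4\,\mathbb E\sum_\theta\Big(\sqrt{w(\theta)}-\sqrt{w_{\rm end}(\theta)}\Big)^2\le4\,\mathbb E\,\mathrm{KL}(w_{\rm end}\|w)=4I. \tag{10}$$

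**Step 2: two bounds on $b_i$.** Outside $E_i$ we have $w\le4w_i$, so
$$\sum_{\theta\notin E_i}w(\theta)\,d^2(K_\theta,K_{w_i})\le2I_i.$$
It follows that $b_i\le2I_i+\Lambda$.

Now suppose $\Lambda\le1/2$. Draw $\theta$ from $w$, and independently draw $\theta'$ from $w$ conditioned on the complement of $E_i$. Averaging the inequality
$$d^2(K_\theta,K_{w_i})\le2d^2(K_\theta,K_{\theta'})+2d^2(K_{\theta'},K_{w_i})$$
gives $b_i\le4J_i+8I_i\le4\ell_i/T+8I_i$. Combining the two bounds,
$$b_i\le8I_i+\min\{\Lambda,4\ell_i/T\}\le8I_i+2\sqrt{\Lambda\ell_i/T}.$$
Let $\beta=\mathbb E\min\{1,\sum_ib_i\}$. By (9), (10), Markov's inequality and the Cauchy–Schwarz inequality,
$$\beta\le\mathbb P(\Lambda>1/2)+8I+7\,\mathbb E\sqrt{\Lambda L}\le16I+14\sqrt{I\lambda}. \tag{11}$$

**Step 3: comparison with the forgetful arm.** The true arm draws segment $i$ from $K_{w_i}$, and the forgetful arm draws it from $K_w$. By convexity, $d^2(K_w,K_{w_i})\le b_i$. The second bound of Lemma A.3 gives
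$$d^2(\bar P_e^\tau,\nu_e^\tau)\le44\beta.$$
The triangle inequality through $K_{w_i}$ gives $J_i\le4b_i$. As $\mathcal J\le2$, we get $\mathbb E\mathcal J\le4\beta$.

Apply Lemma A.1 to $(\mathcal J+\gamma)/3$, and in the other direction to $L/2$:
$$\mathbb E_{\nu_e}[\mathcal J+\gamma]\le2G+536\beta,\qquad\lambda\le2\,\mathbb E_{\nu_e}L+352\beta.$$
The rule has a positive value in (6), so $\mathbb E_{\nu_e}L<512\,\mathbb E_{\nu_e}[\mathcal J+\gamma]$. With (11), we obtain
$$\lambda\le A\big(G+I+\sqrt{I\lambda}\big)$$
for an absolute constant $A$. Since $A\sqrt{I\lambda}\le\lambda/2+A^2I/2$, it follows that $\lambda\le(2A+A^2)(G+I)$.

Finally, the rule runs at least one segment, so $\lambda>0$ and hence $G+I>0$. It thus completes a real pull with positive probability. Everything before the first real pull is deterministic, so it always completes one. ∎

#### Proof of Theorem 4.2

No history is $c_{\rm tot}$-hard. By Lemma 4.1(a), the search therefore ends at a budget $B\le2c_{\rm tot}$. The history is then $B/2$-hard. This follows from Lemma 4.1(a) if $B>c_{\min}$, and otherwise from the fact that no pull is affordable with budget $B/2$. Lemma 4.1(b) and Lemma 3.5 with $\kappa=2\kappa_0$ give the cost bound.

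There are at most $N$ blocks, each requiring $O(1+\log(c_{\rm tot}/c_{\min}))$ calls to the planner. A call involves $O(NT)$ states and $O(T)$ times. The quantity $1-d^2(K_\theta(s,\ell),K_{\theta'}(s,\ell))$ is the sum of row $s$ in the $\ell$th power of the entrywise geometric mean of the two tick transition matrices. The transitions between starts of segments are $w$-averages of matrix powers. All the data for backward induction can thus be computed in polynomial time. ∎

### B.4 Proofs of Section 5

#### Proof of Theorem 5.1

Under Assumption 1, the marginals $\bar P_e$ are Markov chains. The blocks in step 2 are found as in the proof of Theorem 3.1, with zero progress. The running time is therefore polynomial.

If $g\le c_{\min}$ at the roots, stopping is optimal. Otherwise $\mathrm{OPT}\ge c_{\min}$. Let $R_k=2^kc_{\min}$, let $p_k$ be the probability of reaching stage $k$, and put $U=\sum_kR_kp_k$. This sum has finitely many nonzero terms.

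Conditional on reaching a stage with parameter $R$, step 2 costs at most $64R\ln m$ in expectation, because the entropy can fall by at most $\ln m$. Step 3 costs at most $R$, and stopping in step 4 costs at most $R$. Step 1 pays at most $R$ and ends with $g\le V$. The total expected cost is hence at most
$$(64\ln m+2)\,U+\mathrm{OPT}. \tag{12}$$

Fix the history $h$ at the end of step 2. By (4), every deterministic policy started from $h$ satisfies
$$d^2(P^Z,\bar P^Z)\le\frac{\mathbb E_{\bar P}[\text{payment}]}{32R}. \tag{13}$$
Let $\pi$ be the replay of $\pi^*$ from $h$, as in the proof of Lemma 3.5. We let it stop if it meets a history of probability zero. By monotonicity of $g$, we have $\mathrm{cost}(\pi)\le V$ almost surely under $P$.

Put $\varphi=\min\{1,\mathrm{cost}(\pi)/R\}$. Halt $\pi$ before it pays more than $R$. The transcript of the halted policy determines $\varphi$, and its payment is at most $R\varphi$. Lemma A.1 and (13) give $\mathbb E_{\bar P}\varphi\le2\,\mathbb E_P\varphi+\frac18\mathbb E_{\bar P}\varphi$. Thus
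$$\mathbb E_{\bar P}\,\varphi\le4\,\mathbb E\big[\min\{1,V/R\}\mid h\big].$$

The solver pays at most $R$. Apply Lemma A.1 and (13) to it, conditioning on its coins if it is randomized. Its true probability of ending with $g>R$ is at most
$$2\Big(\frac1{16}+\alpha\,\mathbb E_{\bar P}\varphi\Big)+\frac18\le\frac14+8\alpha\,\mathbb E\big[\min\{1,V/R\}\mid h\big].$$
Average over the histories that reach stage $k$. When $R_k\ge64\alpha V$, the term $8\alpha V/R_k$ is at most $1/8$. Therefore
$$p_{k+1}\le\frac38p_k+8\alpha\,\mathbb E\big[\min\{1,V/R_k\}\,\mathbf 1\{R_k<64\alpha V\}\big].$$
For every $V$, we have
$$\sum_k\min\{R_k,V\}\,\mathbf 1\{R_k<64\alpha V\}\le(9+\log_2\alpha)V.$$
Multiplying the recursion by $R_{k+1}=2R_k$ and summing over $k$ gives
$$U\le c_{\min}+\frac34U+16\alpha(9+\log_2\alpha)\,\mathrm{OPT}.$$
Substituting the resulting bound on $U$ into (12) proves the theorem. ∎

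#### Proof of Corollary 5.2

Features are one-step arms, so Assumption 1 holds. Set $g=0$ when the interval is determined, and $g=\infty$ otherwise. It suffices to construct an $O(1)$-solver. We use a form of the truncation argument of Jiang et al. (2020) and Ghuge et al. (2022).

**Claim.** *Let the features be independent, let $Y_e\ge0$ be a function of $X_e$, and write $Y(F)=\sum_{e\in F}Y_e$. Given $B$, we can compute a set $F$ of price at most $8194B$ with the following property. If $A$ is the set observed by any adaptive policy that pays at most $B$, then $\mathbb P(Y(F)<Y(A))\le1/32$.*

Discard the features of price above $B$. Let $t_e$ be the largest $t>0$ with $\mathbb E\min\{1,Y_e/t\}\ge c_e/(64B)$, if there is one. If there is none, then $\mathbb P(Y_e>0)<c_e/(64B)$.

Sort the features for which $t_e$ exists in decreasing order of $t_e$. Let $F$ be the shortest prefix of price at least $8193B$, or the whole list if there is no such prefix. Note that the event $e\in A$ is independent of $X_e$. If there is no such prefix, a union bound gives
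$$\mathbb P\big(Y(A\setminus F)>0\big)\le\sum_e\mathbb P(e\in A)\frac{c_e}{64B}\le\frac1{64},$$
and the claim holds.

Otherwise let $t$ be the last value of $t_e$ in $F$. The mean of $\min\{1,Y_e/t\}$ is at most $c_e/(64B)$ outside $F$, and at least $c_e/(64B)$ inside $F$. Markov's inequality gives $\mathbb P(Y(A\setminus F)\ge t)\le1/64$.

Given the policy's transcript, the features in $F\setminus A$ are independent with their original laws, and their total price is at least $8192B$. The sum of $\min\{1,Y_e/t\}$ over these features has a mean $\mu\ge128$ and variance at most $\mu$. Chebyshev's inequality gives
$$\mathbb P\big(Y(F\setminus A)<t\big)\le\frac\mu{(\mu-1)^2}\le\frac1{64}.$$
This proves the claim.

Let $\alpha=16388$ and $B=R/\alpha$. Apply the claim to the unobserved features twice, with
$$Y_e=a_e(X_e)-\min a_e\qquad\text{and}\qquad Y'_e=\max a_e-a_e(X_e).$$
The solver observes both sets, at a price of at most $R$.

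Observing a set $A$ raises the least possible score by $Y(A)$ and lowers the greatest possible score by $Y'(A)$. Fix a policy $\pi$ and halt it before it pays more than $B$. Except with probability $1/16$, the solver's range of possible scores is contained in that of the halted policy. The solver therefore fails with probability at most
$$\frac1{16}+\mathbb P\big(\mathrm{cost}(\pi)>B\big)\le\frac1{16}+\alpha\,\mathbb E\min\{1,\mathrm{cost}(\pi)/R\}.$$
It is an $\alpha$-solver, and Theorem 5.1 applies. ∎
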